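# STABLE FAILURE OF EXACT PENALTY FOR LIPSCHITZIAN MINIMIZATION PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski showed that exact penalization of a constraint $g(x)=c$ is stable under Lipschitzian perturbations, assuming a Palais–Smale condition and noncriticality of solutions. We show that its failure can also be stable. In every Banach space of dimension at least two we construct a Lipschitzian problem, satisfying the Palais–Smale condition on bounded sets, such that after every sufficiently small Lipschitzian perturbation the penalty is inexact for almost all $c$ in a fixed interval. The same holds for every concave penalty $\omega(|g(x)-c|)$ with $\int_0^1dt/\omega(t)=\infty$. This condition is sharp. If the objective is coercive and Lipschitzian on bounded sets and $g$ is continuous, then an arbitrarily small Lipschitzian perturbation of $g$ makes every concave penalty with a convergent integral exact, in the sense of optimal values, for almost every feasible $c$.

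*Mathematics Subject Classification*: 90C26, 90C31, 49J52.

*Key words and phrases*: Calmness, Cantor set, Exact penalty, Lipschitzian perturbation, Value function.

## 1. INTRODUCTION

Exact penalization, which goes back to Eremin [5] and Zangwill [12], replaces the problem

$$(P_e)\qquad f(x)\to\min\ \text{ subject to } g(x)=c$$

by the unconstrained minimization of $f+\lambda|g-c|$ with one finite coefficient $\lambda$. For the problem

$$(P_i)\qquad f(x)\to\min\ \text{ subject to } g(x)\le c$$

one minimizes $f+\lambda\max\{g-c,0\}$ instead.

Zaslavski [13, 14] studied these problems for locally Lipschitzian functions on a Banach space, under a growth condition on $f$ and a Palais–Smale condition on $g$. The essential hypothesis of [14] is that no solution is a critical point of $g$ in the sense of Clarke. Its conclusion is that exactness persists when $f$, $g$ and $c$ are perturbed. A local counterpart of the exactness result is given in [15].

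Since the data are regarded as uncertain, one may hope to remove the noncriticality hypothesis at the price of a small perturbation. Is every problem close to one for which the conclusion of [14] holds? Failing that, is it close to one for which the penalty is exact for most right-hand sides?

Several known facts support this hope. For $(P_i)$ the value function is monotone, and Clarke [3] deduced calmness for almost every $c$. Burke [2] showed that calmness is equivalent to exactness, and that it holds for a dense set of right-hand sides, for instance for coercive finite-dimensional problems. For sufficiently smooth finite-dimensional problems Sard's theorem applies; see Spingarn and Rockafellar [10]. Counterexamples of Whitney's type [11] are no obstacle, because on a ball in $R^n$ a $C^1$ constraint can be made smooth by a perturbation with arbitrarily small Lipschitz constant.

We show that both questions have a negative answer. In every Banach space of dimension at least two there is a whole neighborhood of pairs $(f,g)$, of the type used in [14], such that for *each* pair in it the penalty for $(P_e)$ is inexact, even locally, for *almost every* $c$ in a fixed interval. Thus, whichever perturbation is chosen in this neighborhood, a right-hand side drawn uniformly from the interval gives an exact penalty with probability zero. We know of no earlier example of this kind.

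We also determine how much stronger the penalty must be to exclude this phenomenon. For a concave penalty $\omega(|g-c|)$ the answer is the convergence of $\int_0^1dt/\omega(t)$. Thus $t\log(1/t)$ can still fail stably for almost all $c$, whereas $t\log^p(1/t)$ with $p>1$ cannot. For a fixed problem, the relation between nonlinear penalties and the value function is discussed by Dolgopolik [4].

The results are stated in Section 2, and three auxiliary results are proved in Section 3. The main example is constructed in Section 4. Section 5 contains the remaining proofs.

## 2. THE MAIN RESULTS

Let $(X,\|\cdot\|)$ be a nonzero real Banach space and let $B(x,r)$ denote its closed balls. For a locally Lipschitzian $g:X\to R$ put

$$g^0(x,e)=\limsup_{x'\to x,\ t\to0+}\frac{g(x'+te)-g(x')}{t},\qquad \Xi_g(x)=\inf_{\|e\|\le1}g^0(x,e).$$

The function $g$ satisfies the *Palais–Smale condition on bounded sets* if every bounded sequence $\{x_n\}$ with $\Xi_g(x_n)\to0$ has a convergent subsequence.

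Throughout, $\phi:[0,\infty)\to R$ denotes an increasing function tending to infinity. We call $f$ *coercive* if $f(x)\ge\phi(\|x\|)$ on $X$ for some such $\phi$.

We use the neighborhoods of [14]. The set $\mathcal U(g_0,M_0,M_1,M_2)$ consists of the continuous $g:X\to R$ such that, on $B(0,M_0)$, the difference $g-g_0$ is bounded in absolute value by $M_1$ and is $M_2$-Lipschitzian. Its members satisfying $g(x)\ge\phi(\|x\|)$ on $X$ form the set $\mathcal U_\phi(g_0,M_0,M_1,M_2)$.

Given $M>0$, we call a triple $(f_0,g_0,\phi)$ *admissible* if:

(A1) $f_0$ and $g_0$ are Lipschitzian on $X$;

(A2) $f_0(x)\ge\phi(\|x\|)+M\|x\|+1$ for all $x\in X$;

(A3) $g_0$ satisfies the Palais–Smale condition on bounded sets.

A *gauge* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. Examples are $\omega(t)=t$, the powers $t^p$ with $0<p<1$, and functions equal to $t\log^p(1/t)$ near zero, where $p>0$. Put

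$$v(c)=\inf\{f(x):g(x)=c\},$$

with $\inf\emptyset=\infty$. A gauge $\omega$ is *exact* for $(P_e)$ at $c\in g(X)$ if, for some $\lambda>0$,

$$\inf\{f(x)+\lambda\omega(|g(x)-c|):x\in X\}=v(c).\tag{2.1}$$

Exactness for $(P_i)$ is defined in the same way, with $\max\{g-c,0\}$ and the optimal value of $(P_i)$.

If (2.1) holds, then for every larger coefficient the penalized and constrained problems have the same solutions. The generalized exact penalty property of [14], which also controls approximate solutions, implies (2.1) for $\omega(t)=t$.

Set $I=[-1/4,1/4]$.

**Theorem 2.1.** *Let $\dim X\ge2$ and $M>0$. There exist an admissible triple $(f_0,g_0,\phi)$ and numbers $\alpha,\bar M>0$ such that the following assertions hold for all*

$$f\in\mathcal U_\phi(f_0,\bar M,\alpha,M),\qquad g\in\mathcal U(g_0,\bar M,\alpha,\alpha).\tag{2.2}$$

1. *For each $c\in I$ the problem $(P_e)$ has a unique solution $x(c)$.*
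2. *Let $\omega$ be a gauge with $\int_0^1dt/\omega(t)=\infty$. The set of $c\in I$ such that $x(c)$ is a local minimizer of $f+\lambda\omega(|g-c|)$ for some $\lambda>0$ is contained in a countable union of compact sets of Lebesgue measure zero. In particular, $\omega$ is inexact for $(P_e)$ at almost every $c\in I$.*

**Theorem 2.2.** *Let $f:X\to R$ be coercive and Lipschitzian on bounded sets, let $g_0:X\to R$ be continuous, and let $\alpha>0$. There exists an $\alpha$-Lipschitzian function $h:X\to R$ with $h(0)=0$ such that, for $g=g_0+h$, every gauge $\omega$ with $\int_0^1dt/\omega(t)<\infty$ is exact for $(P_e)$ at almost every $c\in g(X)$.*

The exceptional null set may depend on $\omega$, but $h$ does not. The two theorems give a characterization.

**Corollary 2.1.** *Let $\dim X\ge2$. For a gauge $\omega$ the following properties are equivalent.*

1. $\int_0^1dt/\omega(t)<\infty$.
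2. *For every coercive Lipschitzian $f_0$, every Lipschitzian $g_0$ and every $\epsilon>0$ there are $f,g$ such that $f-f_0$ and $g-g_0$ are $\epsilon$-Lipschitzian and vanish at $0$, and $\omega$ is exact for $(P_e)$ at almost every $c\in g(X)$.*

Indeed, Theorem 2.2 gives one implication. For the other, take the example of Theorem 2.1. By (A2), the perturbations in property 2 satisfy (2.2) when $\epsilon$ is small.

If measure is replaced by category, no gauge suffices, even for the inequality constraint.

**Theorem 2.3.** *Let $M>0$. There exist an admissible triple $(f_0,g_0,\phi)$ and numbers $\alpha,\bar M>0$ such that, for all $f,g$ satisfying (2.2) and every gauge $\omega$, the set of $c\in I$ at which $\omega$ is exact for $(P_e)$ or for $(P_i)$ is of the first category.*

**Remark 2.1.** Theorem 2.1 has no analogue for $(P_i)$, by Clarke's result quoted above. It also fails for $X=R$. Let $f,g$ be locally Lipschitzian on $R$, with $f$ coercive. For almost every $c\in g(R)$, the function $g$ has a nonzero derivative at every point of $g^{-1}(c)$. For such $c$, compactness gives a constant $C$ with $\operatorname{dist}(x,g^{-1}(c))\le C|g(x)-c|$ on $\{f\le v(c)\}$. Hence $\omega(t)=t$ is exact at $c$.

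**Remark 2.2.** In [14] the number $M$ is chosen after $f_0$. In our examples $f_0$ depends on $M$, through a constant factor. Remark 5.1 shows that this dependence cannot be avoided in Theorem 2.1.

## 3. AUXILIARY RESULTS

A *$\delta$-chain* is a finite sequence whose consecutive terms are at distance at most $\delta$. We write $\operatorname{mes}$ for Lebesgue measure.

**Lemma 3.1.** *Let $\omega$ be a gauge with $\int_0^1dt/\omega(t)=\infty$, let $E\subset I$ and let $C>0$. Suppose that, for each $\delta\in(0,1]$, every $\delta$-chain in $E$ has diameter at most $C\omega(\delta)$. Then the closure of $E$ has measure zero.*

*Proof.* Let $F$ be the closure of $E$, which we may assume nonempty. Let $n(\delta)$ be the number of bounded components of $R\setminus F$ of length at least $\delta$. They divide $F$ into $n(\delta)+1$ compact pieces.

The endpoints of each piece are joined by a finite sequence in $F$ with steps smaller than $\delta$. Approximating this sequence by points of $E$, we see that the piece has diameter at most $C\omega(\delta)$. Hence

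$$\operatorname{mes}(F)/\omega(\delta)\le C(n(\delta)+1).$$

The integral $\int_0^1n(\delta)\,d\delta$ is at most the total length of the bounded components, so it is finite. Therefore $\operatorname{mes}(F)=0$. ∎

The next proof estimates a generalized variation by counting oscillations of a given height. This method is known; see Picard [8], and Łochowski [7] for the truncated variation used below.

**Lemma 3.2.** *Let $u:R\to R$ be bounded and let $\eta>0$. Suppose that for each $c\in R$ and each $D\in(0,1]$ there is an interval containing $c$, of length at least $\eta D$, on which $u\le u(c)+D$. If $\omega$ is a gauge with $\int_0^1dt/\omega(t)<\infty$, then*

$$\limsup_{c'\to c}\frac{|u(c')-u(c)|}{\omega(|c'-c|)}<\infty\quad\text{for almost every }c.\tag{3.1}$$

*Proof.* Let $H\ge1$ bound the oscillation of $u$. For every $D\in(0,H]$ the hypothesis provides such an interval of length at least $\eta D/H$.

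Fix $a<b$ and a finite set $F=\{c_0<\dots<c_m\}\subset[a,b]$. By a *system* we mean a possibly empty list of pairs of points of $F$ with

$$p_1<q_1\le p_2<q_2\le\dots\le p_N<q_N.$$

Write $\Delta_j=u(q_j)-u(p_j)$, and for $D\ge0$ put

$$V(D)=\max\sum_{j=1}^N(|\Delta_j|-D),$$

where the maximum is over all systems. Thus $V$ is a maximum of finitely many affine functions, and $V(D)=0$ for $D\ge H$.

Fix $D\in(0,H)$ and take a maximizing system with the least $N$. Then $|\Delta_j|>D$ for all $j$.

The signs of the $\Delta_j$ alternate. Suppose, for example, that $\Delta_j,\Delta_{j+1}>0$. If $u(q_j)-u(p_{j+1})>D$, inserting the pair $(q_j,p_{j+1})$ increases the sum. Otherwise, replacing the two pairs by $(p_j,q_{j+1})$ reduces $N$ without decreasing the sum. Both cases contradict the choice of the system. Two negative signs are treated in the same way.

There are therefore at least $(N-2)/2$ indices $j$ with $\Delta_j<0<\Delta_{j+1}$. For such an index let $c$ be whichever of $q_j,p_{j+1}$ gives the smaller value of $u$. Both $u(p_j)$ and $u(q_{j+1})$ exceed $u(c)+D$, so the hypothesis gives $q_{j+1}-p_j\ge\eta D/H$. The corresponding intervals $(p_j,q_{j+1})$ are disjoint. Hence

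$$N\le C/D,\qquad C=2H+2H(b-a)/\eta.$$

If $V$ is differentiable at $D$, then $V'(D)=-N$. It follows that

$$\sum_{i=1}^m\big(|u(c_i)-u(c_{i-1})|-D\big)_+\le V(D)\le\int_D^H\frac Cs\,ds,\qquad 0\le D\le H.\tag{3.2}$$

The function $\Psi=\omega^{-1}$ is convex and increasing, with $\Psi(0)=0$. So $\Psi(y)=\int_{[0,\infty)}(y-D)_+\,d\nu(D)$, where $\nu([0,s])$ is the right derivative of $\Psi$ at $s$. Integrating (3.2) against $\nu$ gives

$$\sum_{i=1}^m\Psi(|u(c_i)-u(c_{i-1})|)\le C\int_0^H\frac{\Psi'(s)}s\,ds=C\int_0^{\Psi(H)}\frac{dt}{\omega(t)}.\tag{3.3}$$

This bound is finite and independent of $F$.

For $c\in[a,b]$ let $\Theta(c)$ be the supremum of the left-hand side of (3.3) over finite sets $F\subset[a,c]$. Then $\Theta$ is finite and nondecreasing, and

$$\Psi(|u(c')-u(c)|)\le|\Theta(c')-\Theta(c)|.$$

At almost every $c\in(a,b)$ the function $\Theta$ has a finite derivative. For such $c$ there is $C_1\ge1$ with

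$$|u(c')-u(c)|\le\omega(C_1|c'-c|)\le C_1\omega(|c'-c|)$$

for all $c'$ near $c$. Since $a,b$ are arbitrary, (3.1) follows. ∎

The following proposition supplies the perturbation for Theorem 2.2. Adding a bump at each scale would add up the Lipschitz constants of the bumps. We avoid this by working on the tree of components of the sublevel sets of $f$, a variant of Kronrod's tree [6], where different scales can be assigned disjoint arcs.

**Proposition 3.1.** *Let $f,g_0,\alpha$ be as in Theorem 2.2, and put $d_k=3^{-k}$. There exist a nonincreasing function $\epsilon:R\to(0,\infty)$ and an $\alpha$-Lipschitzian function $h$ with $h(0)=0$ which have the following property. For each $x\in X$ and each $k\ge1$ there is a connected set $G\ni x$ such that $f\le f(x)+3d_k$ on $G$ and the interval $(g_0+h)(G)$ has length at least $d_k\,\epsilon(f(x)+3d_k)$.*

*Proof.* Choose a nondecreasing function $L\ge1$ such that $f$ is $L(s)$-Lipschitzian on the bounded set $\{f<s+1\}$. Put $\epsilon(s)=\alpha/(2L(s))$.

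For $s>f(x)$ let $C_s(x)$ be the component of $\{f<s\}$ containing $x$. It is open and bounded, so it has a boundary point. Every boundary point $z$ satisfies

$$f(z)=s,\qquad C_{s'}(z)=C_{s'}(x)\ \text{ for all }s'>s.\tag{3.4}$$

Call $Q=(k,t,C)$ a *cell* if $k\ge1$, $t$ is an integer multiple of $d_k$, $C$ is a component of $\{f<t\}$, and

$$2d_k<t-\inf_Cf\le3d_k.$$

For each cell choose $x_Q\in C$ with $f(x_Q)<t-2d_k$, and define its *arc*

$$A_Q=\{(s,C_s(x_Q)):t-d_k<s\le t\}.$$

Different cells have disjoint arcs. Indeed, if $(s,C')\in A_Q$, then $d_k<s-\inf_{C'}f\le3d_k$, which determines $k$. Next, $t$ is the least multiple of $d_k$ not smaller than $s$. Finally, $C$ is the component of $\{f<t\}$ containing $C'$.

For each cell choose a boundary point $y_Q$ of $C_{t-d_k}(x_Q)$ and a boundary point $z_Q$ of $C$. Choose a sign $\tau_Q\in\{-1,1\}$ with

$$\tau_Q\,(g_0(y_Q)-g_0(z_Q))\ge0.\tag{3.5}$$

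For $x\in X$ define $\sigma_x(s)=\tau_Q$ if $s>f(x)$ and $(s,C_s(x))\in A_Q$ for some cell $Q$. Put $\sigma_x(s)=0$ otherwise. This function of $s$ is measurable: for each $(k,t)$ at most one cell is involved, and it is involved on an interval of values of $s$.

For any $x,y$, the functions $\sigma_x$ and $\sigma_y$ both vanish below the minimum of $f$ on the segment $[x,y]$, and they coincide above its maximum. We may therefore define

$$h(x)=\int_R\epsilon(s)\,[\sigma_x(s)-\sigma_0(s)]\,ds.$$

Clearly $h(0)=0$.

To estimate the Lipschitz constant, fix $x_0$ and a ball $U$ about $x_0$ on which $|f-f(x_0)|<1/4$. Put $L_0=L(f(x_0)-1/4)$. For $x,y\in U$ the function $\sigma_x-\sigma_y$ vanishes outside the interval $f([x,y])$. This interval has length at most $L_0\|x-y\|$, and $\epsilon\le\alpha/(2L_0)$ on it. Hence $|h(x)-h(y)|\le\alpha\|x-y\|$. Thus $h$ is locally, and therefore globally, $\alpha$-Lipschitzian.

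Put $g=g_0+h$. By (3.4), the difference $\sigma_{y_Q}-\sigma_{z_Q}$ equals $\tau_Q$ on $(t-d_k,t]$ and vanishes elsewhere. Together with (3.5) this gives

$$|g(y_Q)-g(z_Q)|\ge\int_{t-d_k}^t\epsilon(s)\,ds\ge d_k\,\epsilon(t).\tag{3.6}$$

Now fix $x$ and $k$. Let $t_0$ be the least multiple of $d_k$ exceeding $f(x)+2d_k$. Put $C_0=C_{t_0}(x)$ and $\mu=\inf_{C_0}f$. Let $t\le t_0$ be the least multiple of $d_k$ exceeding $\mu+2d_k$, and choose $y\in C_0$ with $f(y)<t-2d_k$.

Then $C_t(y)\subset C_0$, and $Q=(k,t,C_t(y))$ is a cell. The closure $G$ of $C_0$ is connected and contains $x,y_Q,z_Q$. On $G$ we have $f\le t_0\le f(x)+3d_k$. The required length estimate follows from (3.6). ∎

## 4. PROOF OF THEOREM 2.1

We force all solutions into a planar Cantor set $K$. After any perturbation, $g(K)$ still contains $I$, while $(g,f)$ remains bi-Lipschitzian on $K$. Exactness then transfers the disconnectedness of $K$ to the set of right-hand sides.

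Write $X=R^2\oplus Y$ with $Y$ closed, and $x=(x_1,x_2,y)$.

- If $X$ is finite-dimensional, put $\rho(y)=\|y\|$ and $\ell(x)=0$.
- Otherwise write $Y=R\oplus Z$ with $Z$ closed and $y=(u,z)$. Put $\rho(y)=(u^2+\|z\|^2)^{1/2}$ and $\ell(x)=u$.

The norm $|x|=\max\{|x_1|,|x_2|,\rho(y)\}$ satisfies $\kappa^{-1}\|x\|\le|x|\le\kappa\|x\|$ for some $\kappa\ge1$. In this section distances and Lipschitz constants refer to $|\cdot|$, while $B(0,\bar M)$ keeps its meaning.

**Step 1. The Cantor set.** For integers $-100\le i\le100$ let $\bar\imath\in\{0,\dots,9\}$ be the residue of $i$ modulo $10$, and put

$$b_i=(i/200,\ \bar\imath/20,\ 0).$$

Then $|b_i|\le1/2$, and $|b_i-b_j|\ge1/20$ for $i\ne j$.

For a word $w$ of length $k\ge0$ in these integers put $r_w=100^{-k}$. Define

$$a_\emptyset=0,\qquad a_{wi}=a_w+r_wb_i,$$

$$B_w=\{x:|x-a_w|\le r_w\},\qquad B'_w=\{x:|x-a_w|\le2r_w\}.$$

For fixed $w$ the balls $B'_{wi}$ are pairwise disjoint and lie in the interior of $B_w$. Consequently, the balls $B'_w$ of distinct words of the same length are disjoint.

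Let $K$ be the compact set of limits of the points $a_w$ along infinite words. Let $K_w$ be the part of $K$ given by infinite words beginning with $w$. Then $K\subset R^2\times\{0\}$, and $|p-a_w|\le\frac{50}{99}r_w$ for $p\in K_w$. Since $K\setminus K_w$ does not meet $B'_w$, we obtain

$$\operatorname{dist}(x,K)\ge r_w/250\quad\text{for }x\in B_w\setminus\bigcup_iB_{wi}.\tag{4.1}$$

For the same reason, a $100^{-k}$-chain in $K$ stays in a single set $K_w$ with $w$ of length $k$. Hence, for every $\delta>0$,

$$\text{every $\delta$-chain in $K$ has diameter at most }200\,\delta.\tag{4.2}$$

**Step 2. The functions.** Put $\chi(t)=\min\{1,(2-t)_+\}$ and

$$\gamma(x)=\sum_w\sum_{i=-100}^{100}\frac{i\,r_w}{200}\,\chi\Big(\frac{|x-a_{wi}|}{r_{wi}}\Big).$$

Terms with words of equal length have disjoint supports, so the series converges uniformly. Each term is $50$-Lipschitzian and is locally constant outside the closed shell $r_{wi}\le|x-a_{wi}|\le2r_{wi}$. These shells are pairwise disjoint. So every finite partial sum is $50$-Lipschitzian, and so is $\gamma$.

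Let $\xi_w$ be the first coordinate of $a_w$. On $B_w$ the terms belonging to the nonempty initial segments of $w$ add up to $\xi_w$. On $B_w\setminus\bigcup_iB_{wi}$ at most one further term is nonzero, and it belongs to some $wi$. Thus

$$\gamma(p)=p_1\ \text{ on }K,\qquad|\gamma(x)-\xi_w|\le r_w/2\ \text{ on }B_w\setminus\bigcup_iB_{wi}.\tag{4.3}$$

Set $A=\max\{1,2\kappa M\}$, $\alpha=1/(800\kappa)$ and $\bar M=600\kappa$. Define

$$g_0=\gamma+\ell/800,\qquad f_0(x)=A\big(x_2+1000\operatorname{dist}(x,K)\big),\qquad\phi(t)=A(t/\kappa-510).$$

Property (A1) is clear, and (A2) follows from $f_0(x)\ge A(999|x|-506)$.

Property (A3) needs proof only in infinite dimensions. Let $x=(x_1,x_2,y)$ with $y=(u,z)$ and $z\ne0$. Put

$$e=\big(-\|z\|,\ uz/\|z\|\big)/\rho(y)\in Y.$$

Then $\rho(e)=1$, and $\rho(y+te)^2=\rho(y)^2+t^2$ for small $|t|$. For a continuous convex function, Clarke's derivative equals the directional derivative. Hence $\rho^0(y,\pm e)=0$, that is,

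$$[\rho(y'+te)-\rho(y')]/t\to0\quad\text{as }y'\to y,\ t\to0+.$$

The function $\gamma$ depends on $y$ only through $\rho(y)$, and it is $50$-Lipschitzian in this quantity. Therefore

$$g_0^0(x,(0,0,e))=-\frac{\|z\|}{800\rho(y)},\qquad\Xi_{g_0}(x)\le-\frac{\|z\|}{800\kappa\rho(y)}.$$

Along a bounded sequence with $\Xi_{g_0}\to0$ the $Z$-components thus tend to zero. The remaining components lie in a bounded subset of $R^3$, which proves (A3).

From now on let $f,g$ satisfy (2.2), and put $h=g-\gamma$. On $B(0,\bar M)$, which contains $B_\emptyset$,

$$h\text{ is }\tfrac1{400}\text{-Lipschitzian},\qquad f-f_0\text{ is }\tfrac A2\text{-Lipschitzian}.\tag{4.4}$$

Also $|h(0)|\le\alpha$.

**Step 3. A covering property.** The argument of this step is the one behind the blenders of Bonatti and Díaz [1]. Put $t_w=\xi_w+h(a_w)$. We claim that

$$|c-t_w|\le\big(\tfrac12+\tfrac1{400}\big)r_w\quad\text{implies}\quad c\in g(K_w).\tag{4.5}$$

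Choose $i$ with $|c-t_w-ir_w/200|\le r_w/400$. By (4.4),

$$|c-t_{wi}|\le r_w/400+r_w/800\le r_{wi}/2.$$

So the hypothesis of (4.5) passes from $w$ to $wi$. Repeating the choice, we obtain a point $p\in K_w$ with $c=p_1+h(p)$. By (4.3), $g(p)=c$, which proves the claim. Taking $w=\emptyset$ gives $I\subset g(K)$.

**Step 4. All solutions lie in $K$.** Let $c\in I$, $g(x)=c$ and $x\notin K$. We find $p\in K$ with $g(p)=c$ and $f(p)<f(x)$.

If $\|x\|>\bar M$, then $f(x)\ge\phi(\bar M)=90A$, while $f\le2A$ on $K$. Any $p\in K\cap g^{-1}(c)$ will do.

Let $\|x\|\le\bar M$. There are two cases.

- If $|x|>1$, take any $p\in K\cap g^{-1}(c)$. Then $|x-p|\le2|x|$ and $\operatorname{dist}(x,K)\ge\frac{49}{99}|x|$.
- If $|x|\le1$, let $w$ be the longest word with $x\in B_w$. By (4.3) and (4.4), the number $c=g(x)$ satisfies the hypothesis of (4.5). Take $p\in K_w\cap g^{-1}(c)$. Then $|x-p|\le2r_w$, and (4.1) applies.

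In both cases $|x-p|\le500\operatorname{dist}(x,K)$. By (4.4),

$$f(x)-f(p)\ge A\big(1000\operatorname{dist}(x,K)-\tfrac32|x-p|\big)\ge250A\operatorname{dist}(x,K)>0.$$

Thus the solutions of $(P_e)$ are exactly the minimizers of $f$ on the nonempty compact set $K\cap g^{-1}(c)$.

For $p,q\in K$, relations (4.3) and (4.4) give

$$|g(p)-g(q)|\ge|p_1-q_1|-|p-q|/400,$$

$$|f(p)-f(q)|\ge A\big(|p_2-q_2|-|p-q|/2\big).$$

Since $|p-q|=\max\{|p_1-q_1|,|p_2-q_2|\}$ and $A\ge1$, it follows that

$$|p-q|\le2\max\{|g(p)-g(q)|,\ |f(p)-f(q)|\},\qquad p,q\in K.\tag{4.6}$$

Hence the solution $x(c)$ is unique. This proves assertion 1.

**Step 5. The exceptional right-hand sides.** Let $\omega$ be as in assertion 2. For a natural number $n$ and a word $w$, let $E_{n,w}$ be the set of $c\in I$ such that $x(c)$ belongs to $K_w$ and minimizes $f+n\omega(|g-c|)$ on $K_w$. These countably many sets cover the set in assertion 2.

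Let $c,c'\in E_{n,w}$ with $|c-c'|\le\delta\le1$. Comparing $x(c)$ with $x(c')$ in both penalized problems gives

$$|f(x(c))-f(x(c'))|\le n\omega(\delta).$$

By concavity, $\delta\le\omega(\delta)/\omega(1)$. So (4.6) yields

$$|x(c)-x(c')|\le C\omega(\delta),\qquad C=2\max\{n,1/\omega(1)\}.$$

The map $c\mapsto x(c)$ therefore sends a $\delta$-chain in $E_{n,w}$ to a $C\omega(\delta)$-chain in $K$. By (4.2), the image has diameter at most $200C\omega(\delta)$. Since $c=g(x(c))$ and $g$ is $2$-Lipschitzian on $K$, the original chain has diameter at most $400C\omega(\delta)$.

By Lemma 3.1, the closure of $E_{n,w}$ has measure zero. Theorem 2.1 is proved. ∎

## 5. PROOFS OF THEOREMS 2.2 AND 2.3

*Proof of Theorem 2.2.* Take $h$ and $\epsilon$ from Proposition 3.1. Let $v$ be the value function of $f$ and $g=g_0+h$. For an integer $T>\inf f$ put $v_T=\min\{v,T\}$. This function is bounded.

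We check the hypothesis of Lemma 3.2 for $v_T$ with $\eta=\epsilon(T+1)/18$. Let $c\in R$ and $D\in(0,1]$. If $v(c)\ge T$, any sufficiently long interval containing $c$ will do.

Otherwise choose $x$ with $g(x)=c$ and $f(x)\le v(c)+D/2$. Choose $k$ with $3d_k\le D/2<9d_k$, and let $G$ be the set given by Proposition 3.1. The interval $g(G)$ contains $c$ and has length at least $d_k\,\epsilon(T+1)\ge\eta D$. On this interval,

$$v_T\le f(x)+3d_k\le v_T(c)+D.$$

Let $\omega$ be a gauge with a convergent integral. By Lemma 3.2, outside one null set the estimate (3.1) holds for all the functions $v_T$. Take $c\in g(X)$ outside this set, and an integer $T>v(c)$. There are $C,\delta>0$ such that

$$|v_T(c')-v(c)|\le C\omega(|c'-c|)\quad\text{whenever }|c'-c|\le\delta.\tag{5.1}$$

Put $\lambda=\max\{C,(T-\inf f)/\omega(\delta)\}$. If $|g(x)-c|\le\delta$, then (5.1) and $f(x)\ge v_T(g(x))$ give

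$$f(x)+\lambda\omega(|g(x)-c|)\ge v(c).$$

If $|g(x)-c|>\delta$, the left-hand side is at least $T>v(c)$. Hence (2.1) holds. ∎

**Remark 5.1.** The conclusion of Theorem 2.1 is impossible if $f_0$ is $M$-Lipschitzian. To see this, apply Theorem 2.2 to $f_0,g_0$ with a constant so small that $g\in\mathcal U(g_0,\bar M,\alpha,\alpha)$. We may assume $I\subset g(X)$, since otherwise assertion 1 fails. By (5.1), the value function $v$ of $(f_0,g)$ is continuous at some interior point $c_1$ of $I$. Put

$$\psi(t)=t+\alpha-\min\{\alpha,(t-v(c_1)+\alpha/2)_+\}.$$

Then $f=\psi\circ f_0$ satisfies (2.2), and its value function $\psi\circ v$ is constant near $c_1$. So every gauge is exact on a neighborhood of $c_1$.

*Proof of Theorem 2.3.* We use a classical nowhere monotone Lipschitzian function, of the kind considered by Rockafellar [9].

By the Hahn–Banach theorem, write $X=R\oplus Z$ and $x=(s,z)$, with $\|(s,0)\|=|s|\le\|x\|$. Choose a measurable set $S\subset[-1,1]$ such that both $S$ and its complement meet every nondegenerate subinterval of $[-1,1]$ in positive measure.

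Let $\gamma:R\to R$ be the Lipschitzian function with $\gamma(0)=0$ whose derivative is $-1$ almost everywhere on $S$ and $N$ almost everywhere outside $S$. Take $N>0$ so large that $\gamma(1)>1$ and $\gamma(-1)<-1$. Put

$$g_0(s,z)=\gamma(s)+\|z\|,\qquad f_0(s,z)=2M(|s-1|+\|z\|),\qquad\phi(t)=Mt-2M-1.$$

Properties (A1) and (A2) are clear. Property (A3) holds because $\Xi_{g_0}(s,z)\le-1$ when $z\ne0$. Take $\alpha=1/2$, and $\bar M>1$ with $\phi(\bar M)>4M+1$.

Let $f,g$ satisfy (2.2). Then:

- $g(-1,0)<-1/2$, and $g(s,0)>1/2$ for $1\le s\le\bar M$;
- $f(x)>f(-1,0)$ outside $B(0,\bar M)$;
- inside $B(0,\bar M)$, replacing $(s,z)$ by $(s,0)$ increases neither $f$ nor $g$;
- $f(\cdot,0)$ decreases on $[-\bar M,1]$ at rate at least $M$.

For $c\in I$ let $s(c)$ be the largest $s\in[-1,1]$ with $g(s,0)\le c$. By these properties, $g(s(c),0)=c$, the function $s(\cdot)$ is strictly increasing, and $(s(c),0)$ solves both $(P_i)$ and $(P_e)$.

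Fix a gauge $\omega$. Let $E_n$ be the set of $c\in I$ at which $\omega$ is exact with coefficient $n$ for at least one of the two problems. For $c\in E_n$ and $c'\in I$ with $c'>c$,

$$M(s(c')-s(c))\le f(s(c),0)-f(s(c'),0)\le n\omega(c'-c).$$

Suppose that $E_n$ is dense in a nonempty open interval $J\subset I$. This inequality and monotonicity show that $s(\cdot)$ is continuous on $J$. Then $s(J)$ is a nondegenerate interval on which $g(\cdot,0)$ is increasing. This is impossible, because the derivative of $g(\cdot,0)$ is at most $-1/2$ almost everywhere on $S$.

Thus every $E_n$ is nowhere dense, and Theorem 2.3 follows. ∎

## REFERENCES

1. C. Bonatti and L. J. Díaz, Persistent nonhyperbolic transitive diffeomorphisms, *Ann. of Math.*, **143** (1996), 357-396.
2. J. V. Burke, Calmness and exact penalization, *SIAM J. Control Optim.*, **29** (1991), 493-497.
3. F. H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.*, **1** (1976), 165-174.
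4. M. V. Dolgopolik, A unifying theory of exactness of linear penalty functions, *Optimization*, **65** (2016), 1167-1202; arXiv:1802.00404.
5. I. I. Eremin, The penalty method in convex programming, *Soviet Math. Dokl.*, **8** (1966), 459-462.
6. A. S. Kronrod, On functions of two variables, *Uspekhi Mat. Nauk*, **5** (1950), no. 1, 24-134.
7. R. Łochowski, On truncated variation of Brownian motion with drift, *Bull. Pol. Acad. Sci. Math.*, **56** (2008), 267-281.
8. J. Picard, A tree approach to $p$-variation and to integration, *Ann. Probab.*, **36** (2008), 2235-2279.
9. R. T. Rockafellar, *The Theory of Subgradients and Its Applications to Problems of Optimization*, Heldermann, Berlin, 1981.
10. J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.*, **4** (1979), 425-430.
11. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514-517.
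12. W. I. Zangwill, Nonlinear programming via penalty functions, *Management Sci.*, **13** (1967), 344-358.
13. A. J. Zaslavski, A sufficient condition for exact penalty in constrained optimization, *SIAM J. Optim.*, **16** (2005), 250-262.
14. A. J. Zaslavski, Stability of exact penalty for classes of constrained minimization problems in Banach spaces, *Taiwanese J. Math.*, **12** (2008), 1493-1510.
15. A. J. Zaslavski, Local solutions of constrained minimization problems and critical points of Lipschitz functions, *Taiwanese J. Math.*, **15** (2011), 2235-2243.
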